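# A Nearly Linear Time Learning Algorithm for the All Pairs Hinge, Squared Hinge and Logistic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models for ranking and for maximizing the Area Under the ROC Curve (AUC) are trained with a convex loss summed over all pairs of positive and negative examples. One gradient of such a loss takes nearly linear time. Known bounds on the number of gradients, however, grow polynomially with the conditioning, the inverse accuracy, or the number of features. We give a randomized algorithm that minimizes the all pairs hinge, squared hinge or logistic loss, plus a convex regularizer, in $\tilde O(nd+d^{13})$ operations for $n$ examples with $d$ features. Accuracy and scale enter only through logarithms, and the data are arbitrary. On sufficiently tall dense data, the whole training problem therefore costs the same as one gradient, up to logarithmic factors. The best previous bound of this kind was $\tilde O(nd^2+d^3)$. The result also covers ranking with real-valued labels, Wilcoxon rank regression and the Gehan estimator.

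## 1 Introduction

The AUC of a scoring function is the fraction of positive–negative pairs that it orders correctly (Bamber, 1975). Its standard convex surrogates have one term per pair, so $n$ examples can produce $\Theta(n^2)$ terms. Rust and Hocking (2023) showed that this is no obstacle to *evaluating* the squared hinge surrogate: one sort and three running sums suffice. They closed with several directions for *minimizing* such losses, including the linear hinge, badly conditioned problems, and variance reduction.

Behind these directions is a basic question: does summing over pairs make learning more expensive than summing over examples? For tall dense data, sums over examples such as least absolute deviations can be minimized to high accuracy in nearly linear time. Those algorithms store a variable for every term, which is impossible within this time for $n^2$ pairs. This paper shows that nearly linear time is attainable nonetheless.

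### 1.1 Contributions and organization

Our main result (Theorem 2) is an $\tilde O(nd+d^{13})$ algorithm for the three standard all pairs losses. It takes $\tilde O(d)$ steps, so on tall data an average step can afford a sort but cannot afford to compute all predictions.

Each step estimates a variance-reduced gradient from a random batch with about $n/d$ examples. This is accurate if the batch also contains the few examples that dominate the variance. The main task is to find these examples without computing their predictions. We do so by tracking only a nearly linear number of prediction differences, and by choosing iterates along which these differences seldom change.

Section 2 defines the problem. Section 3 gives the algorithm and the proofs. Section 4 derives consequences for ranking and regression, and Section 5 discusses the limitations.

### 1.2 Related work

**Fast evaluation of all pairs losses.** Sorting and search trees give fast gradients for the hinge (Joachims, 2006; Airola et al., 2011) and squared hinge (Chapelle and Keerthi, 2010; Lee and Lin, 2014; Rust and Hocking, 2023). Raykar et al. (2008) use fast approximate summation for the logistic loss. Iteration bounds for the accompanying optimizers depend polynomially on the accuracy or the conditioning. Chen et al. (2026) show that logarithmically many gradients reach statistical accuracy for rank regression, under assumptions on the data distribution.

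**High accuracy methods.** Černý et al. (2019) compute rank estimators in polynomial time with the ellipsoid method. The cutting plane method of Jiang et al. (2020) needs $\tilde O(d)$ gradients and $\tilde O(d^3)$ further work. Interior point methods solve $\ell_1$ regression and related linear programs with $m$ explicit rows in $\tilde O(md+d^{2.5})$ time (van den Brand et al., 2020, 2021), but here $m$ can be $\Theta(n^2)$.

| Method | Loss | Time |
|---|---|---|
| Interior point method on explicit pairs | Hinge | $\tilde O(n^2d+d^{2.5})$ |
| Cutting planes with fast gradients | All three | $\tilde O(nd^2+d^3)$ |
| This work | All three | $\tilde O(nd+d^{13})$ |

*Table 1: Worst case bounds for dense data with logarithmic dependence on accuracy and scale.*

**Novelty with respect to previous work.** To our knowledge, this is the first nearly linear bound of this kind for any of the three losses. We borrow the following tools:

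- the variance-reduced gradient of Johnson and Zhang (2013);
- the volumetric barrier and its combination with the logarithmic barrier (Vaidya, 1996; Anstreicher, 1997);
- sketches that detect changed coordinates over dyadic time windows (van den Brand et al., 2020);
- the idea of supplementing a sample with a few exceptional items (Clarkson, 1995);
- the idea of maintaining local certificates for moving points (Basch et al., 1999).

The new parts are the reduction of pairwise variance to separation problems (Lemma 2), a tracker for these problems (Lemmas 3 and 4), and a potential that pays for the tracking while the relevant pairs are being discovered (Lemmas 6 and 7).

## 2 Models and Definitions

### 2.1 All pairs losses for linear models

Example $i\in\{1,\dots,n\}$ has prediction $a_i(w)=\langle x_i,w\rangle+b_i$, where $w\in\mathbb R^d$. The examples are divided into groups, and each is positive or negative. A *pair* $e=(j,k)$ consists of a positive $j$ and a negative $k$ in the same group. With $z_e(w)=a_k(w)-a_j(w)$, we minimize

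$$f(w)=R(w)+F(w),\qquad F(w)=\sum_e\ell(z_e(w)),$$

where $\ell(z)$ is $z_+$, $z_+^2$ or $\log(1+e^z)$. For the hinge we set $\ell'(0)=0$, and gradients refer to this choice. Binary classification is the case of one group, with $b_k$ equal to the margin for negatives and $b_j=0$ for positives.

The regularizer $R:\mathbb R^d\to\mathbb R$ is convex, and a subgradient $\nabla R(w)$ costs $O(d^2)$ operations. We are given $\varepsilon\in(0,1]$ and a number $W$ that bounds the absolute values of

- the entries of all $x_i$ and $b_i$;
- the entries of some minimizer $w^*$ of $f$;
- the entries of $\nabla R$ on $[-2W,2W]^d$.

We count operations on real numbers, including square roots, exponentials and logarithms.

**Conventions.** Let $X=ndW/\varepsilon$ and $L=\lceil\log X\rceil$. The notation $\tilde O$ hides powers of $L$. A number is *moderate* if its absolute value is at most $X^{O(1)}$. *High probability* means $1-X^{-C}$ for a constant $C$ of our choice. By enlarging $W$ we assume that $X$ exceeds any absolute constant we need, so constant factors do not affect the exponents in $X^{O(1)}$.

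After adding zero features and rescaling, we have $d\ge400$, moderate data, and $w^*\in\frac12K$, where $K=[-1,1]^d$. Let $\mathcal G\subset K$ be a grid of spacing $X^{-C}$, for a sufficiently large constant $C$.

### 2.2 Remainders and blocks

Write $\beta(z;z_0)=\ell(z)-\ell(z_0)-\ell'(z_0)(z-z_0)$. Given a reference point $w_0\in K$, define the *remainders*

$$D_e(w)=\beta(z_e(w);z_e(w_0)),\qquad D_i=\sum_{e\ni i}D_e,\qquad D=\sum_eD_e .$$

These functions are convex and nonnegative, and $D(w)=F(w)-F(w_0)-\langle\nabla F(w_0),w-w_0\rangle$. The algorithm runs in phases. A phase starts from $w_0$ and a moderate $\Gamma\ge\varepsilon$ with

$$D(w^*)\le\Gamma, \tag{1}$$

and finds a reference point for which (1) holds with $\Gamma/2$.

A *block* consists of two nonempty lists $U,V$ of affine functions, called its *members*. For opposite members $u\in U$ and $v\in V$, put $s_{uv}=s_{vu}=u-v$. The *slack* of a member $i$ is the concave function

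$$s_i(w)=\min_{k\text{ opposite to }i}s_{ik}(w).$$

We measure changes of slack by

$$\delta(a,b)=\begin{cases}\min\{1,\log^2(a/b)\}&a,b>0,\\ 1&\text{otherwise.}\end{cases}$$

The function $\sqrt\delta$ satisfies the triangle inequality. For $a,b>0$, the midpoint convexity gap of $-\log$ is

$$\log\frac{a+b}{2\sqrt{ab}}=\log\cosh\left(\tfrac12\log\tfrac ab\right)\ge\frac{\delta(a,b)}9. \tag{2}$$

## 3 Algorithms

### 3.1 Evaluating a weighted batch

We first record the known fast summation methods in the form that we need.

**Lemma 1.** *Let $w\in K$, and let $\omega$ be moderate weights supported on $m$ examples. Then $\sum_{(j,k)}\omega_j\omega_k\ell(z_{jk}(w))$ and its gradient can be computed in $\tilde O(md)$ time. The result is exact for the two hinge losses. For the logistic loss its error is at most $X^{-C}$, for any fixed $C$.*

*Proof.* It suffices to compute, for each example, the weighted sums of $\ell$ and $\ell'$ over its partners. For the hinge losses, sort the predictions and use running sums of their weighted powers $0,1,2$, as in Rust and Hocking (2023).

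For the logistic loss we use local expansions (Greengard and Rokhlin, 1987). Divide the predictions into unit cells. Between cells more than a large multiple of $L$ apart, replace $\ell(z)$ by $0$ or $z$ and use running sums. Between closer cells, expand $\ell$ and $\ell'$ about the difference of the cell centers. Both are analytic and $O(1+|z|)$ on $|\operatorname{Im}z|\le2$, so degree $O(L)$ suffices. The binomial formula reduces the sums to $O(L)$ moments per cell. ∎

### 3.2 Blocks that detect large remainders

**Lemma 2.** *Assume (1), and let $\theta>0$ and $1/\theta$ be moderate. In $\tilde O(nd)$ time we can build random blocks with $\tilde O(n)$ members in total, each having moderate coefficients and each attached to an example, such that:*

*(a) with high probability, whenever $w\in\mathcal G$ and $D_i(w)>\theta$, some member attached to $i$ has slack at most $-1$ at $w$;*

*(b) the expected number of members with slack below $1$ at $w^*$ is $\tilde O(d\Gamma/\theta)$.*

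*Proof.* **One level.** Fix $\eta>0$ with $\eta$ and $1/\eta$ moderate. Split the possible values of $z_0=z_e(w_0)$ into the following $O(L)$ classes. Here $\gamma=X^{-O(1)}$ is a small power of two, and $M=O(L)$ is a large integer.

| Loss | Class of $z_0$ | $\zeta$ | $\varphi(\zeta)$ |
|---|---|---|---|
| Hinge | $z_0\le0$; $\ z_0>0$ | $z$ | $\zeta_+$; $\ (-\zeta)_+$ |
| Squared hinge | $z_0\le\gamma$ | $z$ | $\zeta_+^2$ |
| Squared hinge | $(h,2h]$, $\ h=\gamma,2\gamma,4\gamma,\dots$ | $z-z_0$ | $\beta(h+\zeta;h)$ |
| Logistic | $z_0\le-M$; $\ z_0>M$ | $z$ | $\ell(\zeta)$; $\ \ell(-\zeta)$ |
| Logistic | $(h,h+1]$, $\ h=-M,\dots,M-1$ | $z-z_0$ | $\beta(h+\zeta;h)$ |

In every class, for all values $z=z_e(w)$ with $w\in K$,

$$\tfrac14\varphi(\zeta)-\tfrac\eta{100}\le\beta(z;z_0)\le4\varphi(\zeta)+\tfrac\eta{100}. \tag{3}$$

In the rows with $\zeta=z$, the difference $\beta-\varphi$ is zero or is made small by the choice of $\gamma$ and $M$. For the squared hinge with $z_0>0$, the remainder equals $\zeta^2$ when $\zeta\ge0$. Otherwise it lies between $\min\{\zeta^2,z_0|\zeta|\}$ and $\min\{\zeta^2,2z_0|\zeta|\}$. For the logistic loss, $|\ell'''|\le\ell''$, so shifting $z$ and $z_0$ together by at most $1$ changes $\beta$ by a factor of at most $e$. This proves (3).

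Each $\varphi$ is convex and takes a value below $\eta/10$. In each of the at most two directions in which it grows without bound, use bisection to find points with values in $[\eta/10,\eta/9]$ and in $[\eta/6,\eta/5]$. These points and the reciprocal of their distance are moderate. Define a *test* as the affine function of $\zeta$ that equals $1$ at the first point and $-1$ at the second. By (3):

- if $D_e(w)\ge\eta$, then some test of $e$ is at most $-1$;
- if some test of $e$ is at most $1$, then $D_e(w)\ge\eta/100$.

Within a class, a test has the form $u_j(w)-v_k(w)$. Sort the negatives of each group by $a_k(w_0)$. The partners of $j$ in a given class form an interval, which splits into $O(L)$ dyadic ranges. For each test and each range, make a block from that range and the positives that use it. These blocks have $\tilde O(n)$ members, and each pair occurs once for each of its tests.

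**All levels.** For each power of two $q\le n$, perform this construction at level $\eta_q=\theta/(q(1+\log_2n))$. Draw a set $S_q$ containing each example independently with probability $\min\{1,C'dL/q\}$, where $C'$ is a large constant. Replace each block $(U,V)$ by $(U,V\cap S_q)$ and $(U\cap S_q,V)$, discarding blocks with an empty side.

If $D_i(w)>\theta$, then for some $q$ at least $q$ pairs containing $i$ have $D_e(w)\ge\eta_q$. Otherwise, sorting these remainders would give $D_i(w)\le\sum_qq\eta_q\le\theta$. The set $S_q$ misses all these partners with probability at most $e^{-C'dL}$. A union bound over $i$ and $\mathcal G$ proves (a).

By (1), at most $100\Gamma/\eta_q$ pairs have a level $\eta_q$ test below $1$ at $w^*$. Each survives the sampling with probability $O(dL/q)$ and accounts for $O(1)$ members. Summing over $q$ proves (b). ∎

### 3.3 Tracking slacks

A *dyadic window* is a time interval of the form $[a2^b,(a+1)2^b]$, for integers $a,b\ge0$.

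**Lemma 3.** *Consider blocks with $m$ members in at most $d+1$ variables, and points $w_1,\dots,w_Q$ given one at a time, all data being moderate. There is a deterministic rule that outputs, at each time $t$, estimates with*

$$|\hat s_i-s_i(w_t)|\le\max\{s_i(w_t),1\}/100\quad\text{for all }i. \tag{4}$$

*With high probability, even for adaptively chosen points, a randomized implementation produces these same outputs in time $\tilde O\big(Q(m+d)+d(m+\mathcal V)\big)$, where*

$$\mathcal V=\sum_{\text{dyadic }[t',t]}\ \sum_i\delta\big(s_i(w_{t'}),s_i(w_t)\big).$$

*Proof.* **Probes.** A *probe* is an affine function with a tolerance and a stored value, which is exact when the probe is inserted. Choose $h=O(L)$ so that every time interval is a union of at most $h$ dyadic windows. At the end of each window, re-evaluate every current probe whose function changed over that window by more than its tolerance divided by $h$. Every stored value is then accurate to within its tolerance.

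To find these probes, scale them so that the threshold is $1$, and let $q_a$ be the scaled change of probe $a$. Keep the probes at the leaves of a fixed balanced binary tree with $m$ leaves. For each of $\Theta(L)$ independent assignments of random signs to the leaves, every node stores the signed sum of the scaled gradients below it. An insertion or deletion costs $\tilde O(d)$.

Search from the root, entering a node if one of its sums has inner product with $w_t-w_{t'}$ exceeding $1$ in absolute value. If some probe below has $|q_a|>1$, each sum does so with probability at least $1/2$. If the probes below have $\sum q_a^2\le c/L$, for a small constant $c$, then with high probability none does, by Hoeffding's inequality. The test is exact at a leaf. The search therefore finds exactly the required probes, in time

$$\tilde O\Big(d+d\sum_a\min\{1,q_a^2\}\Big). \tag{5}$$

An execution with exact searches does not depend on the signs. A union bound along that execution handles adaptivity.

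**The rule.** Each member has a key $\rho_i\in\{1,2,4,\dots\}$, initially $1$. Keep each side of each block in a binary heap, with smaller keys nearer the root. For each member other than a root, probe the difference between it and its parent, with tolerance $\rho_i/(300\cdot\text{height})$. Also probe the difference of the two roots, with tolerance $1/300$ times the larger of their keys. A key change replaces $O(L)$ probes.

Summing stored values along paths gives, in $O(m)$ time, numbers $\hat y_i$ such that

$$|\hat y_u-\hat y_v-s_{uv}(w_t)|\le\max\{\rho_u,\rho_v\}/100. \tag{6}$$

At time $t$, update the probes and then do the following.

1. For each power of two $\rho$, from the largest key down to $2$, recompute the $\hat y_i$. Halve every key $\rho_i=\rho$ for which some opposite member with key at most $\rho$ has estimated difference $\hat y_u-\hat y_v<2\rho$.
2. Recompute the $\hat y_i$, and output the slacks $\hat s_i$ that they define.
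3. Double each $\rho_i$ as long as $\hat s_i>20\rho_i$.

Apart from probe operations this takes $\tilde O(m)$ time, because only minima and maxima over sides are needed.

Suppose that after step 1 two opposite members have larger key $\rho\ge2$. They passed the test at level $\rho$, so $s_{uv}\ge\rho$. The error in (6) is thus at most $\max\{s_{uv},1\}/100$ for all opposite members. Taking minima proves (4). In particular, after step 3,

$$s_i(w_t)\le21\rho_i. \tag{7}$$

**Key changes.** A key is doubled to $\rho$ only when $s_i>9\rho$, and halved from $\rho$ only when $s_i<3\rho$. If a doubling is followed by a halving, the two slacks have $\delta=1$. The dyadic windows that make up the time between them then contribute at least $1/h$ to $\mathcal V$. For each member these time intervals do not overlap, and monotone runs of key changes have length $O(L)$. Hence there are $\tilde O(m+\mathcal V)$ key changes and probe insertions.

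**Search cost.** Fix a window $[t',t]$ and put $\delta_i=\delta(s_i(w_{t'}),s_i(w_t))$. A probe inserted within the window contributes at most $1$ to the sum in (5), and each insertion lies in $O(L)$ windows.

For the other probes, use the keys at the end of time $t'$. If $\delta_i<1$, then (7) gives $|s_i(w_t)-s_i(w_{t'})|\le42\sqrt{\delta_i}\,\rho_i$. The probe of $i$ and its parent $k$ equals $\pm(s_i-s_k)$, and $\rho_k\le\rho_i$. It therefore contributes $\tilde O(\delta_i+\delta_k)$. Each member has at most two children.

The probe of the roots $u,v$ equals $s_u+s_v-\min_is_i$, with the minimum taken over the block. If all $\delta_i<1$ in the block, the logarithm of this minimum changes by at most $\max_i\sqrt{\delta_i}$. So in every case this probe contributes $O(\max_i\delta_i)$. Summing over blocks and windows gives the time bound. ∎

### 3.4 Marks and flags

We want a potential function that keeps the slacks stable. Even one exact slack can be too expensive to evaluate in a big block, so the potential will use only some of the partners.

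Suppose the blocks have $N$ members in total. A block is *small* if it has at most $d^2$ members, and *large* otherwise. In a small block all members are *marked*. In a large block we initially mark one member on each side, and add marks later. The *model slack* is

$$\sigma_i(w)=\min_{k\text{ marked and opposite to }i}s_{ik}(w)\ \ge\ s_i(w).$$

A *query* at $w\in\mathcal G$ first computes estimates $\hat\sigma_i$ with errors at most $e_i=\max\{\sigma_i,1\}/100$. One copy of Lemma 3 handles all small blocks. For the side $U$ of a large block, evaluate the marked members of $V$ and let $\tau$ be their maximum. Run a separate copy of Lemma 3 on the blocks $(\{u\},\{\tau\})$, $u\in U$, treating $\tau$ as an extra variable. The side $V$ is symmetric.

The query then *flags* members. In a small block it flags $i$ if $\hat\sigma_i\le-1/2$. In a large block it evaluates a few members exactly, called *witnesses*. For a witness $k$ and an opposite member $i$, the quantity $s_{ik}-\sigma_i$ is known exactly, and $k$ flags $i$ if

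$$(s_{ik}-\sigma_i)+\hat\sigma_i\le(\hat\sigma_i)_+/4-1/2. \tag{8}$$

The first witnesses are a member with smallest $\hat\sigma$ on each side. If at most $N/d$ members are now flagged in total, evaluate them all. Then also use the smallest flagged $u$ and the largest flagged $v$ of each large block as witnesses. The query *overflows* if it ends with more than $N/d$ flags.

**Lemma 4.** *A flagged member $i$ has $\sigma_i(w)\le0$ or has a witness $k$ with $s_{ik}(w)\le\sigma_i(w)/3$. If the query does not overflow, every member with $s_i(w)\le-1$ is flagged.*

*Proof.* This is immediate for small blocks. In a large block, the bound on $e_i$ gives

$$s_{ik}\le(\sigma_i)_+/5-3/4\ \Longrightarrow\ (8)\ \Longrightarrow\ s_{ik}\le(\sigma_i)_+/3,$$

which proves the first claim.

Now suppose $s_{uv}\le-1$, and by symmetry assume $\sigma_v\le\sigma_u$. The first witness $v'\in V$ satisfies $\sigma_{v'}-e_{v'}\le\sigma_v+e_v$. Hence $\sigma_{v'}-\sigma_v\le3e_v\le3e_u$, and

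$$s_{uv'}=s_{uv}+\sigma_{v'}-\sigma_v\le-1+3e_u\le(\sigma_u)_+/5-3/4 .$$

So $v'$ flags $u$. The smallest flagged member $u'\in U$ then has $s_{u'v}\le-1$, and it flags $v$. ∎

### 3.5 The potential

Let $A$ be a list of $r$ members drawn independently and uniformly. A *model difference* is a function $s_{ik}$ with $i\in A$ and $k$ marked and opposite to $i$.

We also keep a list $\mathcal C$ of affine *cuts*, initially the $2d$ functions $(1\pm w^{(l)})/2$, where $w^{(l)}$ is the $l$th coordinate. A new cut $c$ is divided by $\max\{1,\max_K|c|\}$ when it is added. Define

$$H(w)=\sum_{c\in\mathcal C}\frac{\nabla c\,\nabla c^\top}{c(w)^2},$$

$$\Phi(w)=-\frac1r\sum_{i\in A}\log\sigma_i(w)+\frac1{2d}\log\det H(w)-\frac{\lambda^3}d\sum_{c\in\mathcal C}\log c(w).$$

Here $\lambda=c_0/L$ for a small constant $c_0$, and $\Phi(w)=\infty$ unless all cuts and model differences are positive at $w$. Adding cuts or marks can only increase $\Phi$.

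Suppose $\Phi$ is finite somewhere, and let $\Phi^*=\min\Phi$. A *center* is a point $\bar w$ with $\Phi(\bar w)\le\Phi^*+\alpha$, where $\alpha=\lambda^3/(1000d)$. Given a center, write $\|v\|^2=v^\top H(\bar w)v$, with dual norm $\|\cdot\|_*$. Put $\kappa=200/\lambda$, and call an affine function $c$ *close* if $c(\bar w)\le\kappa\|\nabla c\|_*$.

**Lemma 5.** *The function $\Phi$ is convex, and for every center $\bar w$:*

*(a) $\|w-\bar w\|\le\max\{1/2,\ 20d\lambda^{-3}(\Phi(w)-\Phi^*)\}$ for all $w$;*

*(b) adding a close cut increases $\Phi^*$ by at least $c_1\lambda^2/d$, where $c_1\in(0,1)$ is a constant independent of $c_0$.*

*Proof.* For convexity only the determinant needs an argument. Take $w,w'$ in the domain, with midpoint $z$, and use coordinates in which $H(w')=I$. Put $G=\sum_c\nabla c\nabla c^\top/(c(w)c(w'))$. Since $c(z)^2\ge c(w)c(w')$, we have $H(z)\preceq G$. The matrix $\begin{pmatrix}H(w)&G\\G&I\end{pmatrix}$ is a sum of positive semidefinite rank one matrices, so $G^2\preceq H(w)$. Monotonicity of the matrix square root gives

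$$H(z)\preceq H(w)^{1/2}. \tag{9}$$

Taking determinants proves convexity.

(a) Suppose $\|w-\bar w\|>1/2$, and let $w'$ be the point at distance $1/2$ from $\bar w$ toward $w$. Write $c(w')=(1+h_c)c(\bar w)$, so that $\sum_ch_c^2=1/4$. Then $\sum_c\delta(c(w'),c(\bar w))\ge0.16$. By (2) and convexity,

$$0.035\,\frac{\lambda^3}d\le\Phi(\bar w)+\Phi(w')-2\Phi^*\le2\alpha+\frac{\Phi(w)-\Phi^*}{2\|w-\bar w\|}.$$

Rearranging proves (a).

(b) It suffices to show that $\Phi(w)$ increases by $c_1\lambda^2/d$ at every $w$ with $\Phi(w)\le\Phi^*+\lambda^2/d$. For such $w$, part (a) gives $\|w-\bar w\|\le\kappa/10$.

Use (9) with $w'=\bar w$. The midpoint gap of $\frac12\log\det H$ is at most $\lambda^2$, so $\det H(z)\ge\frac12\det H(w)^{1/2}$. Together with (9), this forces $H(z)\succeq\frac12H(w)^{1/2}$. Also $H(z)\preceq4I$, because $c(z)\ge c(\bar w)/2$ for every cut. Thus $H(w)\preceq64H(\bar w)$.

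For the new cut $c$ it follows that

$$c(w)\le1.1\kappa\|\nabla c\|_*\le9\kappa\sqrt{\nabla c^\top H(w)^{-1}\nabla c}.$$

Either $c(w)\le0$, or the cut multiplies $\det H(w)$ by at least $1+(9\kappa)^{-2}$. ∎

### 3.6 One phase

Lemma 6 below supplies bounds $T=O(dL^3)$ on the number of rounds and $\Lambda=O(dL^4)$ on $\|w^*-\bar w\|$. Set

$$p=\frac1{TL^2},\qquad\nu=\frac\Gamma{12\Lambda},\qquad\theta=\frac{10^{-6}p^2\,\Gamma}{(d\Lambda)^3},$$

so that $\Gamma/\theta=\tilde O(d^8)$. The sizes $r$ and $N$ are fixed below.

> **Algorithm 1: One phase, from reference point $w_0$ and bound $\Gamma$.**
>
> Compute $\nabla F(w_0)$. Build the blocks of Lemma 2, and pad them to $N$ members with constant blocks whose slacks equal $1$. Draw $A$, and initialize the cuts and marks. Repeat the following round at most $T$ times.
>
> 1. Compute a center $\bar w$. It and its norm stay fixed during the round.
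> 2. If a model difference is close, add it as a cut and end the round.
> 3. Draw $\Theta(L)$ vectors $\xi=d^{-1}H(\bar w)^{-1/2}\chi$, with $\chi$ uniform in $\{\pm1\}^d$. Query each $\bar w\pm\xi$, rounded to $\mathcal G$. Afterwards mark all witnesses.
> 4. If a model difference is now close, add it as a cut and end the round. If a query overflowed, end the round.
> 5. Let $Z$ be the set of examples with a member flagged in this round. Put $\omega_i=1$ on $Z$. Outside $Z$, independently put $\omega_i=d$ with probability $1/d$, and $\omega_i=0$ otherwise. For $\hat D=\sum_{(j,k)}\omega_j\omega_kD_{jk}$, use Lemma 1 at $w_0$ and $\bar w$ to compute $\hat D(\bar w)$, $\nabla\hat D(\bar w)$ and $\hat g=\nabla R(\bar w)+\nabla F(w_0)+\nabla\hat D(\bar w)$.
> 6. If $\hat D(\bar w)\ge2\Gamma/p$, add the cut $2\Gamma/p-\hat D(\bar w)-\langle\nabla\hat D(\bar w),w-\bar w\rangle$ and end the round.
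> 7. If $\|\hat g\|_*\ge2\nu$, add the cut $2\nu-\langle\hat g,w-\bar w\rangle$. Otherwise return $\bar w$.

Every added cut is close and has moderate coefficients. Call it *valid* if its value at $w^*$, before scaling, is at least $\min\{1,\nu\}$.

**Choice of $r$.** Fix the blocks. The marks, estimates and flags are deterministic functions of the sequence of queries. There are $\tilde O(d)$ queries, all in $\mathcal G$, so there are $\exp(\tilde O(d^2))$ possible sequences.

Write $\sigma_i^t$ for the model slack at query $t$. For each sequence consider the following vectors $h\in[0,1]^N$: the indicator of the flags of one query, and $h_i=\delta(\sigma_i^{t'},\sigma_i^t)$ for two queries. If $h$ has mean $\mu>1/d$, its mean over $A$ is below $\mu/2$ with probability at most $e^{-r/(8d)}$, by Chernoff's bound. So for some $r=\tilde O(d^3)$, with high probability all these vectors satisfy

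$$\frac1N\sum_ih_i\le\max\Big\{\frac1d,\ \frac2r\sum_{i\in A}h_i\Big\}. \tag{10}$$

**Choice of $N$.** By Lemma 2(b), the expected number of members with $s_i(w^*)<1$ is $\tilde O(d^9)$. So for some $N=\tilde O(n+d^{12})$ with $N\ge n$, with probability at least $1-L^{-2}$,

$$s_i(w^*)\ge1\quad\text{for all }i\in A. \tag{11}$$

From now on assume (10), (11) and the event in Lemma 2(a). By (11), the cuts of steps 2 and 4 are valid.

**Lemma 6.** *There are $T=O(dL^3)$ and $\Lambda=O(dL^4)$ such that, as long as all cuts are valid, fewer than $T$ rounds end without returning, $|\Phi^*|=O(L)$, and $\|w^*-\bar w\|\le\Lambda$.*

*Proof.* We claim that every round that does not return increases $\Phi^*$ by at least $c_1\lambda^2/d$. If a cut is added, this follows from Lemma 5(b), since new marks only help.

Otherwise some query $w_t$ overflowed, and no model difference, old or new, is close. By (10), at least $r/(2d)$ entries of $A$ were flagged at $w_t$. Consider any $w$ with $\Phi(w)\le\Phi^*+\lambda^2/d$ before the marking. Both $w$ and $w_t$ are within $\kappa/10$ of $\bar w$, by Lemma 5(a) and (12) below. Hence each model difference has values at $w$ and $w_t$ between $0.9$ and $1.1$ times its positive value at $\bar w$. By Lemma 4, each flagged $i\in A$ has a witness $k$ with

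$$s_{ik}(w)\le\tfrac{11}9s_{ik}(w_t)\le\tfrac{11}{27}\sigma_i(w_t)\le\tfrac{121}{243}\sigma_i(w)\le\tfrac12\sigma_i(w).$$

Marking the witnesses therefore raises $\Phi(w)$ by at least $(\log2)/(2d)$, which proves the claim.

The initial cuts give $H\succeq I$, and slacks are moderate, so $\Phi^*\ge-O(L)$. After $j\le T$ rounds, validity and (11) give

$$\Phi(w^*)\le O(L)+O(L)\lambda^3(j+2d)/d .$$

Choose $c_0$ so small that the coefficient of $j$ here is at most $c_1\lambda^2/(2d)$. The claim then gives $j=O(dL/\lambda^2)$, and we take $T$ above this bound. It follows that $\Phi(w^*)=O(L)$. Lemma 5(a) gives $\|w^*-\bar w\|=O(dL/\lambda^3)$, which defines $\Lambda$.

Finally, every cut satisfies $c(\bar w)\ge c(w^*)/(1+\Lambda)$, so $H(\bar w)$ is moderate. Since $\|\xi\|=d^{-1/2}$ and the grid is sufficiently fine, every query of the round satisfies

$$\|w_t-\bar w\|\le2d^{-1/2}\le1/10. \tag{12}$$

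This bound uses the claim only for earlier rounds, so induction over the rounds completes the proof. ∎

The points $\bar w\pm\xi$ lie in $K$, because the initial cuts stay positive within distance less than $1$ of $\bar w$. The next lemma shows that the same potential pays for the tracking.

**Lemma 7.** *As long as all cuts are valid, $\sum_{\text{dyadic }[t',t]}\sum_i\delta(\sigma_i^{t'},\sigma_i^t)=\tilde O(N)$.*

*Proof.* Let $\Phi',\sigma',\bar w'$ be the potential, model slacks and center at the start of the round containing query $t'$. Let $\Phi,\sigma,\bar w$ be those for query $t$. By (2),

$$\frac2{9r}\sum_{i\in A}\delta\big(\sigma_i'(\bar w'),\sigma_i'(\bar w)\big)\le\Phi'(\bar w')+\Phi'(\bar w)-2\Phi'^*.$$

Since $\sigma_i\le\sigma_i'$, and $\delta(a,b)\le\log(a/b)$ for $a\ge b>0$,

$$\frac1r\sum_{i\in A}\delta\big(\sigma_i'(\bar w),\sigma_i(\bar w)\big)\le\Phi(\bar w)-\Phi'(\bar w).$$

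The right sides add up to at most $\Phi^*-\Phi'^*+2\alpha$. No model difference was close in step 2, so (12) gives $\delta(\sigma_i^t,\sigma_i(\bar w))=O(1/d)$ for $i\in A$, and likewise at $t'$. The triangle inequality for $\sqrt\delta$ and (10) now give

$$\frac1N\sum_i\delta(\sigma_i^{t'},\sigma_i^t)=O\big(\Phi^*-\Phi'^*+1/d\big).$$

Over the windows of one length, the differences of potentials telescope to $O(L)$. There are $O(L)$ lengths and $\tilde O(d)$ windows in total. ∎

We can now state what one phase achieves.

**Theorem 1.** *Assume (1). With probability $1-O(L^{-2})$, Algorithm 1 uses $\tilde O(nd+d^{13})$ operations and returns $\bar w\in K$ with*

$$f(\bar w)-f(w^*)\le\Gamma/4,\qquad E:=F(w^*)-F(\bar w)-\langle\nabla F(\bar w),w^*-\bar w\rangle\le\Gamma/2 .$$

*Proof.* Consider a round that reaches step 5, with all earlier cuts valid. Put $\Delta=w^*-\bar w$. We show that, with probability $1-O(p)$, the round adds a valid cut or returns a correct point. Lemma 6 and a union bound over $T$ rounds then prove correctness.

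**Examples outside $Z$.** Rounding to the grid changes each $D_i$ by at most $\theta$. So Lemmas 2(a) and 4 give $D_i(\bar w\pm\xi)\le2\theta$ for every $i\notin Z$ and every $\xi$ drawn. By convexity, $D_i(\bar w)\le2\theta$.

Put $q_e=\langle\nabla D_e(\bar w),\Delta\rangle$ and $v_i=\sum_{e\ni i}\operatorname{sign}(q_e)\nabla D_e(\bar w)$. Each $D_e$ is convex and nonnegative, so

$$|\langle v_i,\xi\rangle|\le\sum_{e\ni i}|\langle\nabla D_e(\bar w),\xi\rangle|\le D_i(\bar w+\xi)+D_i(\bar w-\xi).$$

The vector $v_i$ is fixed before step 3. The Paley–Zygmund inequality for random signs gives $|\langle v_i,\xi\rangle|\ge\|v_i\|_*/(2d)$ with probability at least $3/16$. With high probability, every example has such a draw. Thus $\|v_i\|_*\le8d\theta$ outside $Z$, and

$$\sum_{e\ni i}|q_e|=\langle v_i,\Delta\rangle\le8d\Lambda\theta\qquad(i\notin Z). \tag{13}$$

**Sampling error.** The weights $\omega_e=\omega_j\omega_k$ have mean $1$. Two of them are independent unless their pairs share an example outside $Z$, and their covariance is always at most $d^2$ in absolute value. Let $y_e$ be fixed numbers with $\sum_{e\ni i}|y_e|\le B$ for all $i\notin Z$. Then

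$$\operatorname{Var}\sum_e\omega_ey_e\le d^2\sum_{i\notin Z}\Big(\sum_{e\ni i}|y_e|\Big)^2\le2d^2B\sum_e|y_e|.$$

By Chebyshev's inequality, with probability at least $1-p$,

$$\Big|\sum_e(\omega_e-1)y_e\Big|\le\Big(\frac{2d^2B}p\sum_e|y_e|\Big)^{1/2}. \tag{14}$$

Assume (14) for $y_e=D_e(\bar w)$ and for $y_e=q_e$. Assume also $\hat D(w^*)\le\Gamma/p$, which fails with probability at most $p$ by Markov's inequality. For the logistic loss, apply Lemma 1 accurately enough that $\hat D(\bar w)$ and the values of the two possible cuts on $K$ have error at most $\nu/2$.

**Step 6.** By convexity, this cut has value at least $2\Gamma/p-\hat D(w^*)-\nu/2\ge\nu$ at $w^*$. It is valid.

**Step 7.** Here (14) gives $D(\bar w)\le2\hat D(\bar w)+4d^2\theta/p\le6\Gamma/p$. The numbers $D_e(w^*)-D_e(\bar w)-q_e$ are nonnegative and sum to $E$. Therefore

$$\sum_e|q_e|\le D(w^*)+D(\bar w)+E\le7\Gamma/p+E.$$

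Put $b=16d^3\Lambda\theta/p$. By (13), (14) and the choice of $\theta$,

$$\Big|\sum_e(\omega_e-1)q_e\Big|\le\sqrt{7b\Gamma/p}+\frac b2+\frac E2\le\frac\nu2+\frac E2 .$$

The exact subgradient $g=\nabla R(\bar w)+\nabla F(\bar w)$ satisfies $\langle g,\Delta\rangle\le f(w^*)-f(\bar w)-E$. Including the numerical error, we obtain

$$f(\bar w)-f(w^*)+E/2\le\nu-\langle\hat g,\Delta\rangle. \tag{15}$$

The left side is nonnegative, so the cut of step 7 has value at least $\nu$ at $w^*$. If the algorithm returns instead, the right side is at most $\nu+2\nu\Lambda\le\Gamma/4$. This gives both conclusions.

**Running time.** Building the blocks costs $\tilde O(Nd)$. There are $\tilde O(d)$ queries and $O(N/d^2)$ trackers, so Lemmas 3 and 7 bound the total tracking cost by $\tilde O(Nd)$.

There are at most $N/d^2$ large blocks, each with $\tilde O(d)$ marks. Evaluating their marks and witnesses costs $\tilde O(N)$ per query, as does the flagging. In step 5 no query has overflowed, so with high probability the batch has $\tilde O(N/d)$ examples. It costs $\tilde O(N)$ per round.

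There are $\tilde O(rd^2)=\tilde O(d^5)$ model differences. Testing which are close costs $\tilde O(d^7)$. Computing the value and a subgradient of $\Phi$, or a violated inequality of its domain, costs $\tilde O(d^6)$. We have $\Phi=O(L)$ on a ball of radius $X^{-O(1)}$ about $w^*$. Contracting this ball toward a minimizer of $\Phi$ shows that the set of centers also contains a ball of radius $X^{-O(1)}$. The ellipsoid method therefore finds a center in $\tilde O(d^2)$ steps.

The total is $\tilde O(Nd+d^9)=\tilde O(nd+d^{13})$. ∎

### 3.7 The complete algorithm

**Theorem 2.** *Under the assumptions of Section 2.1, for the all pairs hinge, squared hinge or logistic loss, a randomized algorithm finds $\hat w$ with $f(\hat w)\le\min f+\varepsilon$, with probability at least $9/10$, in*

$$(nd+d^{13})\,\log^{O(1)}(ndW/\varepsilon)$$

*operations.*

*Proof.* For $w_0=0$, condition (1) holds with $\Gamma=2^J\varepsilon$ for some known $J=O(L)$. Run Algorithm 1, take its output as the next reference point, and halve $\Gamma$. The quantity $E$ in Theorem 1 is $D(w^*)$ for the new reference point, so (1) is preserved. Return the output of the phase with $\Gamma=\varepsilon$. A phase that exceeds its time bound is stopped and counted as a failure. The total failure probability is $O(1/L)\le1/10$. ∎

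## 4 Results for Ranking and Regression

Groups and offsets let Theorem 2 cover more than binary labels.

**Corollary 3.** *Let $y_i$ be real labels and put $r_i(w)=y_i-\langle x_i,w\rangle$. Under the assumptions of Section 2.1, with the labels and the margin $m$ also bounded by $W$, the conclusion of Theorem 2 holds for $R(w)$ plus any of the following.*

*(a) The ranking loss $\sum_{y_j>y_k}\ell(m-\langle x_j-x_k,w\rangle)$, optionally restricted to pairs in the same group. This covers linear RankSVM and linear RankNet (Burges et al., 2005).*

*(b) The Wilcoxon dispersion $\sum_{j<k}|r_j(w)-r_k(w)|$ of rank regression (Jaeckel, 1972).*

*(c) The Gehan loss $\sum_{j\text{ uncensored}}\sum_k(r_k(w)-r_j(w))_+$ of censored regression (Jin et al., 2003).*

*Proof.* For (a), split the distinct labels at their median. Form a group with copies of the upper examples as positives and copies of the lower examples as negatives, and recurse on both halves. Each required pair occurs exactly once, and there are $O(n\log n)$ copies.

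For (c), use one group with predictions $r_i$. Its positives are copies of the uncensored examples, and its negatives are copies of all examples. Part (b) is (c) without censoring. ∎

For the usual regularizer $R(w)=\frac\mu2\|w\|_2^2$, the bound on the minimizer is automatic, since $\|w^*\|_2^2\le2f(0)/\mu$. The running time then depends on $\mu$ only through powers of $|\log\mu|$.

## 5 Discussion and conclusions

We have shown that the standard all pairs losses can be minimized over linear models, to high accuracy and regardless of conditioning, in time nearly linear in the size of a tall dense data set. In this regime the quadratic number of pairs costs only logarithmic factors, both for evaluation and for learning. The proof uses the fast evaluation of Rust and Hocking in the setting that they advocated, namely on very large batches.

The result is asymptotic, and we make no claim of practical speed. We have not optimized the additive term. Up to logarithmic factors, the bound improves on cutting plane methods when $n>d^{11}$, and it is nearly linear when $n\ge d^{12}$. It counts real arithmetic operations, and it concerns the surrogate loss rather than the AUC itself.

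Two questions remain. One is whether the additive term can be brought down to that of interior point methods for sums over examples. The other is whether $nd$ can be replaced by the number of nonzero feature values.

## References

- A. Airola, T. Pahikkala and T. Salakoski (2011). Training linear ranking SVMs in linearithmic time using red-black trees. *Pattern Recognition Letters*.
- K. Anstreicher (1997). Volumetric path following algorithms for linear programming. *Mathematical Programming*.
- D. Bamber (1975). The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology*.
- J. Basch, L. Guibas and J. Hershberger (1999). Data structures for mobile data. *Journal of Algorithms*.
- J. van den Brand, Y. T. Lee, A. Sidford and Z. Song (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
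- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.
- C. Burges et al. (2005). Learning to rank using gradient descent. *ICML*.
- M. Černý, M. Rada, J. Antoch and M. Hladík (2019). A class of optimization problems motivated by rank estimators in robust regression. arXiv:1910.05826.
- O. Chapelle and S. S. Keerthi (2010). Efficient algorithms for ranking with SVMs. *Information Retrieval*.
- X. Chen, O. Fu, J. Tu and Y. Zhang (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.
- K. Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*.
- L. Greengard and V. Rokhlin (1987). A fast algorithm for particle simulations. *Journal of Computational Physics*.
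- L. Jaeckel (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics*.
- H. Jiang, Y. T. Lee, Z. Song and S. C. Wong (2020). An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*.
- Z. Jin, D. Y. Lin, L. J. Wei and Z. Ying (2003). Rank-based inference for the accelerated failure time model. *Biometrika*.
- T. Joachims (2006). Training linear SVMs in linear time. *KDD*.
- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- C.-P. Lee and C.-J. Lin (2014). Large-scale linear RankSVM. *Neural Computation*.
- V. Raykar, R. Duraiswami and B. Krishnapuram (2008). A fast algorithm for learning a ranking function from large-scale data sets. *IEEE Transactions on Pattern Analysis and Machine Intelligence*.
- K. Rust and T. Hocking (2023). A log-linear gradient descent algorithm for unbalanced binary classification using the all pairs squared hinge loss. arXiv:2302.11062.
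- P. Vaidya (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*.
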